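# No reservation price: risk averse harvesting when the log price is mean reverting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the forest plantation model of Pagnoncelli and Piazza, with maturity age $n\ge2$, when the logarithm of the timber price is an Ornstein-Uhlenbeck process. We show that their description of the optimal policy for geometric Brownian prices has no counterpart with finitely many price thresholds. With an infinite horizon and the nested Conditional Value-at-Risk (CVaR), the optimal decision alternates infinitely often between cutting every mature tree and cutting none as the price decreases to zero. This holds for every discount factor, speed of reversion, positive volatility and risk level $\alpha$, including the risk neutral level $\alpha=1$. For $\alpha\le1/2$ and for $\alpha=1$, the number of reversals above a small price $p$ is at least a constant times $\log\log(1/p)$. For the weighted CVaR we prove that a single reservation price is never optimal with an infinite horizon. For small volatility we also locate the harvesting bands and find at least $T/n-O(1)$ reversals with horizon $T$.

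**Keywords** Forest management, reservation price, Conditional Value-at-Risk, mean reversion, optimal multiple stopping.

## 1 Introduction

Owners of an asset with an uncertain price are usually advised to fix a threshold and sell once the price exceeds it. In forestry the threshold is called a reservation price, and it has been a standard tool since Brazee and Mendelsohn [1988]. The advice rests on a natural premise: an owner who is willing to cut at some price is also willing to cut at a higher one. We show that the premise fails in a standard model of commodity prices.

Pagnoncelli and Piazza [2012] study an age structured plantation under nested risk measures. The risk neutral case is treated in Piazza and Pagnoncelli [2014]. For a geometric Brownian motion (GBM) they find the optimal policy: it is either *greedy*, cutting every tree on maturity, or *accumulating*, cutting only when the time left is a multiple of the maturity age. For an arithmetic Ornstein-Uhlenbeck (O-U) process they propose a reservation price as a sufficient condition for harvesting. Since that process takes negative values, their footnote 2 suggests reading it as the logarithm of the price, following Schwartz [1997]. They do not analyze this version, which is our subject.

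A single plot poses a multiple stopping problem in which exercises are separated by a refraction period. Carmona and Dayanik [2008] develop the theory for linear diffusions. Threshold rules are shown to be optimal by Carmona and Touzi [2008] for the perpetual swing put, and by Leung, Yamazaki, and Zhang [2015] in a class of Lévy models. Ano [2026] obtains one-sided stopping regions for diffusions under a single crossing hypothesis. When the refraction period is exponentially distributed, Christensen and Lempa [2015] reduce the problem with unlimited exercises, under a representation hypothesis, to a single stopping problem.

The closest negative results that we know are two. Jaillet, Ronn, and Tompaidis [2003] show that a two period call on a mean reverting asset may have several exercise thresholds. De Angelis and Kitapbayev [2018] find two boundaries for a swing put whose rights must be used by a deadline. Our main example has no strike and no deadline, it has infinitely many thresholds, and it works for all values of the parameters.

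The last point is the main difficulty. Small volatility can be handled by perturbation. For arbitrary volatility we have no formula for the value function, and we must exclude the possibility that all $n$ harvesting calendars are exactly equally good at low prices. We do so with uniqueness theorems for analytic functions.

Section 2 describes the model and Section 3 reduces it to a scalar equation. Section 4 contains the lower bounds for arbitrary volatility. Section 5 locates the bands for small volatility, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Model formulation

Trees mature at age $n\ge2$. Only mature trees can be cut, they neither grow nor die, and cleared land is replanted at once. The state is $\mathbb X=(X_0,\dots,X_{n-1})$, where $X_0$ is the mature area and $X_k$ is the area that matures in $k$ periods. Cutting an area $c\in[0,X_0]$ at time $t$ earns $p(t)c$ and leads to the state

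$$\mathbb X^c=(X_0-c+X_1,\;X_2,\dots,X_{n-1},\;c).$$

This is the model of Pagnoncelli and Piazza [2012], with the mature and over-mature classes merged.

The price satisfies $d\log p=\eta(\bar y-\log p)\,dt+\sigma\,dW_t$ with $\eta,\sigma>0$. At integer times,

$$\log p(t+1)=a\log p(t)+(1-a)\bar y+sZ_{t+1},\qquad a=e^{-\eta},\quad s^2=\frac{\sigma^2(1-a^2)}{2\eta},$$

where the $Z_t$ are independent standard normal variables. We write $\varphi$ and $\Phi$ for their density and distribution function. The discount factor is $\delta\in(0,1)$.

## 3 Risk averse formulation

We use the weighted CVaR

$$\rho[X]=\lambda\,\mathbb E[X]+(1-\lambda)\,\mathrm{CVaR}_\alpha[X],\qquad \mathrm{CVaR}_\alpha[X]=\inf_r\{r+\alpha^{-1}\mathbb E[X-r]_+\},$$

with $\lambda\in[0,1]$ and $\alpha\in(0,1]$. The CVaR is the case $\lambda=0$, and $\alpha=1$ gives the expectation.

### 3.1 Dynamic programming formulation

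With horizon $T$, the dynamic programming equations are $V_{T+1}=0$ and

$$V_t(p,\mathbb X)=\min_{0\le c\le X_0}\Big\{-pc+\delta\,\rho_{|p(t)=p}\big[V_{t+1}(p(t+1),\mathbb X^c)\big]\Big\}.\tag{1}$$

With an infinite horizon, the value is the limit as $T\to\infty$, and the optimal decisions are the minimizers in the stationary version of (1).

Let $\tilde Z$ have density $\varphi(z)\big(\lambda+(1-\lambda)\alpha^{-1}\mathbf 1\{\Phi(z)\le\alpha\}\big)$. The CVaR averages the worst fraction $\alpha$ of the outcomes, so

$$\rho[-f(Z)]=-\mathbb E f(\tilde Z)\quad\text{for every nondecreasing integrable } f.\tag{2}$$

Put $q=\Phi^{-1}(\alpha)$ if $\alpha<1$ and $q=0$ if $\alpha=1$. Define

$$p_\circ=e^{\bar y+sq/(1-a)},\qquad y=\log(p/p_\circ),\qquad w=s(\tilde Z-q),\qquad Qf(y)=\delta\,\mathbb Ef(ay+w).$$

For the CVaR, $w$ is a centered normal variable if $\alpha=1$. If $\alpha<1$, it is a normal variable conditioned to lie in $(-\infty,0]$.

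Let $S_k=\sum_{0\le i<k}a^iw_i$, where the $w_i$ are independent copies of $w$, and let $S=S_\infty$. Then $Q^kf(y)=\delta^k\mathbb Ef(a^ky+S_k)$. Throughout, $C$ and $\gamma$ denote positive constants that may change from line to line. We have $\mathbb Ee^{\gamma w^2}<\infty$ for small $\gamma$. Jensen's inequality with weights $(1-a)a^i$ then gives

$$\mathbb E\big[(1+e^{S_k})\mathbf 1\{|S_k|\ge r\}\big]\le Ce^{-\gamma r^2}\qquad(r\ge0,\ k\le\infty).\tag{3}$$

The constants are uniform for $\sigma$ in a bounded set. In particular $Q^ke^y\le C\delta^k(1+e^y)$.

Let $\tau=T-t+1$ be the number of decisions left. Set $v_\tau=0$ for $\tau\le0$, and for $\tau\ge1$ set

$$v_\tau=\max\{e^y+Q^nv_{\tau-n},\;Qv_{\tau-1}\},\qquad h_\tau=e^y+Q^nv_{\tau-n}-Qv_{\tau-1}.$$

The next reduction uses the familiar fact that a monotone problem has a fixed worst case measure; compare Riedel [2009].

**Proposition 3.1** *We have $V_t=-p_\circ\sum_{k=0}^{n-1}X_k\,Q^kv_{\tau-k}(y)$. The only optimal decision is $c=X_0$ if $h_\tau(y)>0$, and $c=0$ if $h_\tau(y)<0$.*

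*Proof.* Each $v_\tau$ is nonnegative, nondecreasing and convex. If the formula holds at $t+1$, then (2) applies, and the expression minimized in (1) is

$$-p_\circ\Big[c\,h_\tau+X_0Qv_{\tau-1}+\sum_{k=1}^{n-1}X_kQ^kv_{\tau-k}\Big].$$

Minimizing over $c$ completes the induction. ∎

By induction, $0\le v_{\tau'}-v_\tau\le\sum_{k\ge\tau}Q^ke^y$ for $\tau'\ge\tau\ge0$. Hence $v_\tau$ and $h_\tau$ have limits $v$ and $h$, and

$$|v-v_\tau|+|h-h_\tau|\le C\delta^\tau(1+e^y).\tag{4}$$

Proposition 3.1 holds for the infinite horizon with $v$ and $h$. The functions $Q^kv$ are convex and nondecreasing, so $h$ is continuous and is Lipschitz on $(-\infty,0]$.

### 3.2 Harvest prices and waiting prices

We call $p$ a *harvest price* if $h(y)>0$ and a *waiting price* if $h(y)<0$. With a finite horizon we use $h_\tau$ instead. Neither notion depends on the state of the forest.

We say that there are *$N$ reversals* if there exist prices

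$$p_1<p_1'<p_2<p_2'<\dots<p_N<p_N'$$

such that each $p_i$ is a harvest price and each $p_i'$ is a waiting price. One reversal already rules out an optimal reservation price policy. Let $N(p)$ be the supremum of such $N$ with $p_1\ge p$ and an infinite horizon. Let $N_T$ be the supremum, over all prices, at time $0$ with horizon $T$.

Write $D=h^+$ and $G=h^-$ for the positive and negative parts of $h$. Since $D=v-Qv$, telescoping gives

$$h=e^y-\sum_{k=1}^{n-1}Q^kD,\qquad \sum_{k=0}^{n-1}Q^kD=e^y+G.\tag{5}$$

It follows that $0\le D\le e^y$ and $0\le G\le\sum_{k=1}^{n-1}Q^ke^y$. Likewise, with $h_\tau^+=0$ for $\tau\le0$,

$$h_\tau=e^y-\sum_{k=1}^{n-1}Q^kh_{\tau-k}^+.\tag{6}$$

A related recursion for exercise premiums appears in Ano [2026, Section 3].

**Proposition 3.2**

1. *For every horizon, $p$ is a harvest price whenever $\sum_{k=1}^{n-1}\delta^ke^{-(1-a^k)y}\,\mathbb Ee^{S_k}<1$. This holds for all $p$ above a finite threshold.*
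2. *For all large $R$, the interval $[-3a^{-n}R,-R]$ contains a point where $h>0$.*

*Proof.* Part 1 follows from (5), (6) and the bounds $D\le e^y$, $h_\tau^+\le e^y$. For part 2, suppose that $D=0$ on the interval, and take $y=-2a^{-n}R$. For $1\le k<n$, the point $a^ky$ is at distance at least $R$ from the complement of the interval. By (3), $Q^kD(y)\le Ce^{-\gamma R^2}$. For large $R$, (5) then gives $h(y)>0$, a contradiction. ∎

**Remark 3.1** Part 1 looks $n-1$ periods ahead. A one period comparison is not sufficient in general, even for arithmetic O-U prices, and so we do not use Theorem 5.1 of Pagnoncelli and Piazza [2012]. In their notation, take $n\ge3$, $t=T-2$, a fully mature forest and $p=\delta(ap+b)$. Cutting earns $p$ per unit area. Waiting earns at least $\delta\,\mathbb E\max\{p',\delta(ap'+b)\}>\delta\,\mathbb Ep'=p$, where $p'$ is the next price driven by $\tilde Z$.

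## 4 Arbitrary volatility

A sufficient price for harvesting therefore exists. We now show that no choice of it is also necessary.

### 4.1 Failure of the reservation price

Define $\Pi f(x)=\mathbb Ef(x+S)$. Since $aS+w$ has the law of $S$ when $w$ is independent of $S$, we have $\Pi Qf(x)=\delta\,\Pi f(ax)$. Put $d=\Pi D$, $g=\Pi G$ and $\kappa=\mathbb Ee^S$. Applying $\Pi$ to (5) gives

$$\sum_{k=0}^{n-1}\delta^kd(a^kx)=\kappa e^x+g(x),\qquad 0\le d(x)\le\kappa e^x.\tag{7}$$

**Theorem 4.1** *Consider the infinite horizon problem with any weighted CVaR and any values of the parameters. Then $g$ does not vanish identically on $(-\infty,0)$, and there is at least one reversal.*

*Proof.* Let $\zeta=(\log(1/\delta)+2\pi i/n)/\eta$. Then $\operatorname{Re}\zeta>0$ and $\delta a^{-\zeta}=e^{2\pi i/n}$. Evaluate (7) at $-x$, multiply by $x^{\zeta-1}$ and integrate over $x>0$. All the integrals converge absolutely, and the left side carries the factor $\sum_{k<n}(\delta a^{-\zeta})^k=0$. Hence

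$$\int_0^\infty x^{\zeta-1}g(-x)\,dx=-\kappa\,\Gamma(\zeta)\ne0.$$

Thus $G\not\equiv0$ and a waiting price exists. By Proposition 3.2 there is a harvest price below it. ∎

Using the Gamma function to detect oscillation in sums over geometric scales is classical; see Hardy [1907] and Flajolet, Gourdon, and Dumas [1995].

### 4.2 Infinitely many reversals

The following is our main result.

**Theorem 4.2** *Let $\rho=\mathrm{CVaR}_\alpha$ with $\alpha\in(0,1]$. For every $n\ge2$, $\delta\in(0,1)$, $\eta>0$, $\sigma>0$ and $\bar y\in\mathbb R$, the infinite horizon problem has harvest prices and waiting prices arbitrarily close to zero. Consequently it has infinitely many reversals, and $N_T\to\infty$ as $T\to\infty$.*

The proof shows that if waiting ceased below some price, (7) would force $d$ to agree with an explicit series of exponentials. For $\alpha=1$ this is excluded by a one-sided form of the uncertainty principle of Hardy [1933]. For $\alpha<1$ it would make $D$ analytic across the lowest boundary of the waiting region.

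At the usual risk levels the reversals occur on every scale.

**Theorem 4.3** *In the setting of Theorem 4.2, assume that $\alpha\le1/2$ or $\alpha=1$. There is $\Lambda>1$ such that, for all large $R$, the function $h$ takes both signs on $[-\Lambda R,-R]$. Consequently, for some $\gamma>0$ and all small $p$,*

$$N(p)\ge\gamma\log\log(1/p).$$

*The constants depend on the parameters.*

Both proofs are in the appendix.

**Remark 4.1** Replanting is essential. Without it, the recursion is $v_\tau=\max\{e^y,Qv_{\tau-1}\}$. By induction, $e^{-y}v_\tau$ and $e^{-y}Qv_\tau$ are then nonincreasing, so a reservation price is optimal.

## 5 Small volatility

### 5.1 Location of the bands

Define

$$\omega(u)=\delta^{-u}\exp(-e^{\eta u}),\qquad \Omega(u)=\sum_{j\in\mathbb Z}\omega(u+jn),$$

$$H=\{u:\ \Omega(u)>\Omega(u+k)\text{ for }k=1,\dots,n-1\}.$$

The function $\Omega$ is real analytic and $n$-periodic, and $\int_0^n\Omega(u)e^{2\pi iu/n}du=\Gamma(\zeta)/\eta\ne0$. Therefore $\Omega-\Omega(\cdot+k)$ has isolated zeros for $1\le k<n$. It follows that $H,H+1,\dots,H+n-1$ are disjoint open sets that cover the line except for a discrete set. In particular, $H$ has density $1/n$.

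**Theorem 5.1** *Fix $n,\delta,\eta,\bar y$, a weighted CVaR and a nonempty compact interval $I\subset H$. There are $\sigma_0>0$ and integers $l_0,\tau_0$ with the following property. Let $\sigma\le\sigma_0$ and $u\in I$, let $l\ge l_0$ be an integer, and suppose that at least $l+\tau_0$ decisions remain, possibly infinitely many. Then*

$$p=p_\circ\exp\big(-e^{\eta(u+l)}\big)$$

*is a harvest price if $n$ divides $l$, and a waiting price otherwise. In particular, for $\sigma\le\sigma_0$, all $T$ and all small $p$,*

$$N_T\ge\frac Tn-C,\qquad N(p)\ge\frac{\log\log(1/p)}{n\eta}-C.$$

A single $\sigma_0$ serves for all the bands. The proof is in the appendix.

### 5.2 Policy insights

Along a price path without noise, the index $l$ falls by one in each period. Theorem 5.1 thus describes the accumulating policy of Pagnoncelli and Piazza, with the time until the price recovers in place of the time until the horizon. The owner cuts at a poor price when the replanted trees will mature on the best calendar for the recovery. At a somewhat better price the calendar is wrong, and she waits.

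Mean reversion keeps this effect from being averaged away. The spread of $S_k$ stays bounded, while the log price moves by about $(1-a)|y|$ in each period.

The bands approach zero doubly exponentially fast. Our theorems concern the exact form of the optimal policy, and we do not claim that a well chosen reservation price loses much value at ordinary prices.

## 6 Conclusions

With mean reverting log prices, a sufficient price for harvesting still exists. Under the CVaR, however, no finite list of thresholds describes the optimal infinite horizon policy, and no list of bounded length works for all finite horizons. This cannot be avoided by restricting the parameters.

We have not proved matching upper bounds on the number of reversals. For arbitrary volatility, we also leave open the rate when $1/2<\alpha<1$, and the existence of infinitely many reversals for proper mixtures of the expectation and the CVaR. Planting and harvesting costs lie outside the model.

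## Appendix

**Lemma A.1** *Let $F$ be analytic near the closed right half-plane. Suppose that $|F(z)|\le Ce^{K(\operatorname{Re}z)^2}$ there for some $K>0$, and that $|F(x)|\le Ce^{-\gamma x^2}$ for $x\ge0$. Then $F=0$.*

*Proof.* We follow the standard proof of Hardy's theorem. Write $z=x+i\xi$ and fix $\mu>0$. In the first quadrant, $|F(z)e^{i\mu z^2}|\le C$ both where $\xi=0$ and where $2\mu\xi\ge Kx$. The sector in between has opening less than $\pi/2$, so the Phragmén-Lindelöf principle gives the same bound there. Let $\mu\to0$ and argue symmetrically in the fourth quadrant. This gives $|F|\le C$.

For $L>0$, the function $F(z)e^{Lz}$ has exponential type and is bounded on both axes. It is therefore bounded in both quadrants. So it is bounded in the half-plane by its supremum on the imaginary axis, which is at most $C$. Letting $L\to\infty$ gives $F=0$. ∎

### Proof of Theorem 4.2

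By Proposition 3.2 and (4), it suffices to show that $\{h<0\}$ is unbounded below. This set is nonempty by Theorem 4.1. Suppose that $y_1=\inf\{h<0\}$ is finite.

Put $r(x)=\kappa e^x+g(x)$. By (7), $d(x)-\delta^nd(a^nx)=r(x)-\delta r(ax)$. For $x<0$, evaluate this identity at $a^{-jn}x$, multiply by $\delta^{-jn}$ and sum over $j\ge1$. Since $0\le d\le\kappa e^x$, the sum telescopes to

$$d=d_*+\mathcal Bg,\qquad \mathcal Bf(x)=\sum_{j\ge1}\big[\delta^{1-jn}f(a^{1-jn}x)-\delta^{-jn}f(a^{-jn}x)\big].\tag{8}$$

Here $d_*=\mathcal B(\kappa e^x)=\sum_{l\ge1}b_le^{a^{-l}x}$ with $|b_l|\le\kappa\delta^{-l}$. The function $d_*$ is analytic for $\operatorname{Re}x<0$ and bounded for $\operatorname{Re}x\le-1$. Telescoping also gives

$$\sum_{k=0}^{n-1}\delta^kd_*(a^kx)=\kappa e^x\qquad(x<0).\tag{9}$$

**Case $\alpha=1$.** Here $S$ is centered normal with variance $\nu=s^2/(1-a^2)$. The function $G$ vanishes below $y_1$ and is at most $C(1+e^y)$. Since $a<1$, this gives $g(x)\le Ce^{-ax^2/(2\nu)}$ for $x\le0$. By (8),

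$$|d(x)-d_*(x)|\le C\sum_{l\ge1}\delta^{-l}e^{-a^{1-2l}x^2/(2\nu)}\le Ce^{-x^2/(2a\nu)}\qquad(x\le-1).$$

As a Gaussian convolution of $D\ge0$, the function $d$ is entire and satisfies $|d(x+i\xi)|\le e^{\xi^2/(2\nu)}d(x)$. Hence Lemma A.1 applies to

$$F(z)=e^{z^2/(2\nu)}\,(d-d_*)(-1-z).$$

So $d=d_*$ on $(-\infty,-1]$. By (7) and (9), $g$ vanishes on a half-line. But $G$ is continuous, nonnegative and not identically zero, so its Gaussian convolution $g$ is positive everywhere. This is a contradiction.

**Case $\alpha<1$.** Here $S\le0$. Thus $g=0$ on $(-\infty,y_1]$, and Theorem 4.1 gives $y_1<0$. Put $x_0=ay_1\in(y_1,0)$. By (8), $d=d_*$ on $(-\infty,x_0]$.

We will show that $D$ is real analytic on $(-\infty,x_0)$. It vanishes on the nonempty open set $\{h<0\}\cap(y_1,x_0)$, so it must then vanish on the whole half-line. This contradicts Proposition 3.2.

*Step 1: the Laplace transform.* Let $f=D\,\mathbf 1_{(-\infty,x_0]}$ and $\hat f(\theta)=\int f(y)e^{-\theta(y-x_0)}dy$ for $0<\operatorname{Re}\theta<1$. Put

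$$M(\theta)=\mathbb Ee^{\theta w},\qquad M_S(\theta)=\mathbb Ee^{\theta S}=\prod_{i\ge0}M(a^i\theta).$$

The function $\Pi f$ is bounded and equals $d_*$ on $(-\infty,x_0]$. Taking its transform gives

$$M_S(\theta)\hat f(\theta)=\sum_{l\ge1}\frac{b_le^{a^{-l}x_0}}{a^{-l}-\theta}+\int_{x_0}^\infty\Pi f(x)\,e^{-\theta(x-x_0)}dx.\tag{10}$$

The right side is analytic for $\operatorname{Re}\theta>0$ off the real axis. It is bounded for $\operatorname{Re}\theta\ge1/2$, $|\operatorname{Im}\theta|\ge1$.

*Step 2: a lower bound for $M_S$.* Let $\pi_0$ be the density of $w$ on $(-\infty,0]$, so that $\pi_0(0)>0$. The function $M$ is entire and $M(0)=1$. Two integrations by parts give

$$M(\theta)=\pi_0(0)/\theta+O(|\theta|^{-2})\quad\text{uniformly for }\operatorname{Re}\theta\ge0.$$

So $M$ has finitely many zeros in this half-plane. Choose $\varepsilon\in(0,1/2)$ such that none lies in the cone $\Sigma=\{0<\operatorname{Re}\theta\le2\varepsilon|\operatorname{Im}\theta|\}$. If $J$ bounds the multiplicities of any zeros on the imaginary axis, then

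$$|M(\theta)|\ge\gamma\,\frac{(\operatorname{Re}\theta/|\theta|)^J}{1+|\theta|}\qquad(\theta\in\Sigma).$$

Take $\theta\in\Sigma$ with $\operatorname{Re}\theta\ge1/2$ and $|\theta|\ge2$. Every $a^i\theta$ lies in $\Sigma$, so every factor of $M_S(\theta)$ has modulus at least $\gamma|\theta|^{-J-1}$. After the first $O(\log|\theta|)$ factors, the remaining ones are $1+O(a^i|\theta|)$ and their product is bounded away from zero. Hence

$$|M_S(\theta)|\ge\exp(-C\log^2|\theta|).$$

*Step 3: moving the contour.* By (10) and Step 2, $\hat f$ continues analytically to the two sectors

$$\{\tfrac12+\xi\pm i(\varepsilon^{-1}+r):\ r\ge0,\ 0\le\xi\le\varepsilon r\}\subset\Sigma,$$

where $|\hat f(\theta)|\le C\exp(C\log^2|\theta|)$. Fix $y<x_0$. The function $\hat f(\theta)e^{\theta(y-x_0)}$ is bounded on the vertical edges by the definition of $\hat f$. It is bounded on the slanted edges by exponential decay. By Phragmén-Lindelöf, it is bounded in the sectors.

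Laplace inversion gives

$$\int_{-\infty}^y(y-z)f(z)\,dz=\frac1{2\pi i}\int_{\operatorname{Re}\theta=1/2}\theta^{-2}\hat f(\theta)e^{\theta(y-x_0)}d\theta.$$

The factor $\theta^{-2}$ lets us move both tails of the contour to the slanted edges. The new integral converges locally uniformly for complex $y$ with $|\operatorname{Im}y|<\varepsilon(x_0-\operatorname{Re}y)$. So the left side is real analytic on $(-\infty,x_0)$, and so is its second derivative $D$. ∎

### Proof of Theorem 4.3

We first show that a long stretch without waiting cannot end at a boundary of the waiting region.

**Lemma A.2** *Let $\rho=\mathrm{CVaR}_\alpha$ with $\alpha\le1/2$ or $\alpha=1$. There are $\Lambda>1$ and $R_0>0$ such that, if $R\ge R_0$ and $h\ge0$ on $[-\Lambda R,-R]$, then $h(-R)>0$.*

*Proof.* Let $m=jn$, where $j$ will be fixed below independently of $R$. Put

$$b=\frac{1+a}2,\qquad K=ba^{-m},\qquad \Lambda=a^{-m-n},\qquad \beta=a^{1-n}.$$

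In this proof $C$ and $\gamma$ may depend on $m$ but not on $R$, and $R$ is large.

The operator $Q$ is a bijection on the set of positive multiples of the functions $e^{\theta y}$, $\theta>0$. So $Q^{-l}e^y$ is a well defined positive multiple of $e^{a^{-l}y}$. Define

$$\psi=\sum_{i=1}^j(Q^{1-in}-Q^{-in})e^y,\qquad f=D-\psi,\qquad U(x)=\mathbb Ef(x+S_m).$$

As $y\to-\infty$, $\psi(y)$ is asymptotic to a positive multiple of $e^{\beta y}$. It therefore suffices to prove

$$|f(-R)|\le Ce^{-2\beta R},\tag{11}$$

because then $D(-R)>0$. Note that on $(-\infty,0]$ the function $f$ is Lipschitz and $|f|\le Ce^y$.

By (5), $(1-Q^n)D=(1-Q)(e^y+G)$. Iterating $j$ times and subtracting $Q^m\psi$ gives

$$Q^mf=D-\sum_{i=0}^{j-1}Q^{in}(1-Q)G.$$

Evaluate this at $a^{-m}x$ with $x\le-bR$. The left side is $\delta^mU(x)$, and the term $D$ is at most $e^{-KR}$. Every other term has the form $\pm\delta^k\mathbb EG(x'+S_k)$, where $k\le m-1$ and $x'=a^{k-m}x\le-(b/a)R$.

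By hypothesis $G=0$ on $[-\Lambda R,-R]$. Also $G(y)\le Ce^{a^{n-1}y}$ for $y\le0$. Hence $G\le Ce^{-KR}$ on $(-\infty,-R]$. Since $b>a$, the event $x'+S_k>-R$ contributes at most $Ce^{-\gamma R^2}$ by (3). We conclude that

$$|U(x)|\le Ce^{-KR}\qquad(x\le-bR).\tag{12}$$

It remains to undo the averaging in $U$.

**Case $\alpha\le1/2$.** Use the norm $\|\phi\|=\sup_{x\le-bR}e^{-x/2}|\phi(x)|$. The geometric mean of (12) and the bound $|U(x)|\le Ce^x$ gives $\|U\|\le Ce^{-KR/2}$.

Let $P_i\phi(x)=\mathbb E\phi(x+a^iw)$, so that $U=P_0\cdots P_{m-1}f$. Since $q\le0$, the density $\pi_i$ of $a^iw$ is increasing on $(-\infty,0]$. For continuous $\phi$ of finite norm,

$$(P_i\phi)'(x)=\pi_i(0)\phi(x)-\int_{-\infty}^0\pi_i'(r)\phi(x+r)\,dr.$$

We have $\pi_i'\ge0$ and $\int_{-\infty}^0\pi_i'(r)e^{r/2}dr<\pi_i(0)$. Therefore $\|\phi\|\le C\|(P_i\phi)'\|$.

Let $A\phi(x)=\varepsilon^{-1}\int_{x-\varepsilon}^x\phi$. This operator commutes with $P_i$, so

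$$\|A\phi\|\le C\|(AP_i\phi)'\|\le C\varepsilon^{-1}\|P_i\phi\|.$$

Applying this for $i=0,\dots,m-1$ gives $\|A^mf\|\le C\varepsilon^{-m}\|U\|$. The Lipschitz property gives $|f-A^mf|\le C\varepsilon$. Hence

$$|f(-R)|\le C\varepsilon+C\varepsilon^{-m}e^{-KR/2}.$$

Take $\varepsilon=e^{-2\beta R}$. Since $K$ grows exponentially in $m$, we can fix $m$ with $K\ge4\beta(m+1)$. This proves (11).

**Case $\alpha=1$.** The variance $\nu_m$ of $S_m$ lies between $s^2$ and $\nu=s^2/(1-a^2)$. The function $U$ is entire, and $|U(x+i\xi)|\le Ce^{\xi^2/(2s^2)}$ for $x\le0$.

Put $r=s\sqrt{KR/12}$. On the disc of radius $2r$ centered at $-R$ we have $|U|\le Ce^{KR/6}$, and (12) holds on its real diameter. In either half-disc, the diameter has harmonic measure at least $1-\frac4\pi\arctan\frac12>\frac13$ at the points $-R+i\xi$ with $|\xi|\le r$. The two constants theorem gives

$$|U(-R+i\xi)|\le Ce^{-KR/6}\qquad(|\xi|\le r).$$

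Let $\chi(y)=e^{-(y+R)^2/(2\nu_m)}$ and $\mathcal F\phi(\xi)=\int\phi(y)e^{i\xi(y+R)}dy$. Then

$$\mathcal F(f\chi)(\xi)=\sqrt{2\pi\nu_m}\;e^{-\nu_m\xi^2/2}\,U(-R+i\nu_m\xi).$$

So $|\mathcal F(f\chi)|\le C$ everywhere, and $|\mathcal F(f\chi)|\le Ce^{-KR/6}$ for $|\xi|\le r/\nu$.

By (5), $h-\psi$ is entire and

$$|(h-\psi)(y+i\xi)|\le C(1+e^{a^{-m}y})\,e^{\xi^2/(2s^2)}.$$

Also $|\chi(y+i\xi)|\le\chi(y)e^{\xi^2/(2s^2)}$. Shifting the line of integration by $is^2\xi/2$ gives $|\mathcal F((h-\psi)\chi)(\xi)|\le Ce^{-s^2\xi^2/4}$. Parseval's identity, split at $|\xi|=r/\nu$, now yields

$$\Big|\int f\,(h-\psi)\,\chi^2\Big|\le Ce^{-\gamma_0KR},\qquad\gamma_0=\frac{(1-a^2)^2}{48}.$$

The part of this integral over $y>-R/2$ is $O(e^{-\gamma R^2})$. For $y\le-R/2$ we have $\psi>0$, and therefore

$$f\,(h-\psi)=(h^+-\psi^+)(h-\psi)\ge f^2.$$

Thus $\int_{-R-1}^{-R}f^2\le Ce^{-\gamma_0KR}$. Since $f$ is bounded and Lipschitz on $(-\infty,0]$, it follows that $|f(-R)|^3\le Ce^{-\gamma_0KR}$. The constant $\gamma_0$ does not depend on $m$, so we can fix $m$ with $\gamma_0K\ge6\beta$. This proves (11). ∎

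We now prove the theorem. By Theorem 4.2 there is $R_1\ge R_0$ with $h(-R_1)<0$. Suppose that $h\ge0$ on $[-\Lambda R,-R]$ for some $R>R_1$, and set

$$-R'=\inf\{y\ge-R:\ h(y)<0\}.$$

Then $R_1\le R'\le R$, $h(-R')=0$, and $h\ge0$ on $[-\Lambda R',-R']$. This contradicts Lemma A.2. So every such interval contains a point with $h<0$.

After enlarging $\Lambda$ to at least $3a^{-n}$, Proposition 3.2 shows that for large $R$ the interval also contains a point with $h>0$. Each pair of consecutive intervals $[-\Lambda^{i+1}R,-\Lambda^iR]$ then supplies a reversal. Using disjoint pairs, $N(p)\ge\log\log(1/p)/(2\log\Lambda)-C$ for small $p$. ∎

### Proof of Theorem 5.1

Let $J=\{-e^{\eta u}:u\in I\}$, and let $J(r)$ be its closed $r$-neighborhood. Choose $r_0>0$ with $J(2r_0)\subset\{-e^{\eta u}:u\in H\}$. For $l\ge0$ define

$$J_l=a^{-l}J\big(r_0(1+a^{l/4})\big).$$

The log prices in the statement belong to $J_l$.

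*Step 1: propagation.* Let $y\in J_l$ and $1\le k<n\le l$. Then $\gamma a^{-l}\le-y\le Ca^{-l}$. Moreover, $a^ky$ is at distance at least $\gamma a^{-3l/4}$ from the complement of $J_{l-k}$. Let $0\le\phi\le e^y$. By (3), there is $l_1$ such that the following hold for all $l\ge l_1$ and all $\sigma\le1$:

- (a) If $\phi=0$ on $J_{l-k}$, then $Q^k\phi(y)\le C\exp(-\gamma a^{-3l/2})\le e^y/(2n)$.
- (b) If $\phi(z)\ge e^z/2$ on $J_{l-k}$, then $Q^k\phi(y)\ge\gamma e^{a^ky}>e^y$.

*Step 2: the problem without noise.* Let $\sigma=0$ and let the horizon be infinite. Starting from $y=-e^{\eta(u+l)}$, a harvest at date $t$ earns $\delta^{u+l}\omega(u+l-t)$ in units of $p_\circ$. A plot's problem is to choose dates at least $n$ apart so as to maximize the sum of these earnings.

The earnings are positive, so an optimal schedule is infinite. They are also strictly log-concave in $t$. Suppose that two consecutive dates $t<t'$ differ by more than $n$. If the earnings increase from $t$ to $t+1$, delaying the first date by one period improves the schedule. Otherwise they decrease strictly from $t+1$ on, and advancing the second date improves it. Every optimal schedule is thus an arithmetic progression with step $n$.

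Now take $l=jn+k$ with $1\le k<n$, and $-e^{\eta u}\in J(2r_0)$. Omit the common factor $\delta^{u+l}$. The progression starting at $0$ earns less than $\Omega(u+k)$. The progression starting at $k$ earns $\sum_{i\le j}\omega(u+in)$, which tends to $\Omega(u)$ as $j\to\infty$, uniformly in these $u$.

These $u$ form a compact subset of $H$, so harvesting at date $0$ is not optimal when $j$ is large. Hence we can fix $j_0$ with $j_0n\ge l_1$ such that, for $\sigma=0$, we have $h<0$ on $J_{j_0n+1},\dots,J_{j_0n+n-1}$.

*Step 3: induction.* For finite $\tau$, $h_\tau(y)$ is jointly continuous in $(\sigma,y)$ for $\sigma\ge0$. The bound (4) is uniform for $\sigma\le1$. So there are $\sigma_0\in(0,1]$ and $\tau_0\ge1$ such that $h_\tau<0$ on the same $n-1$ compact intervals whenever $\sigma\le\sigma_0$ and $\tau_0\le\tau\le\infty$.

We claim that, for all $l>j_0n$ and $\tau\ge l+\tau_0$,

$$h_\tau\ge e^y/2\ \text{ on }J_l\ \text{ if }n\mid l,\qquad h_\tau<0\ \text{ on }J_l\ \text{ otherwise.}$$

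The first $n-1$ values of $l$ have just been treated. For larger $l$ we use induction.

- If $n\mid l$, then $h^+_{\tau-k}=0$ on $J_{l-k}$ for all $1\le k<n$. By (6) and (a), $h_\tau\ge e^y/2$ on $J_l$.
- If $l\equiv k\pmod n$ with $1\le k<n$, then $h^+_{\tau-k}\ge e^y/2$ on $J_{l-k}$. By (6) and (b), $h_\tau<0$ on $J_l$.

For $\tau=\infty$ we use (5) in place of (6). This proves the claim, and the first assertion follows with $l_0=j_0n+1$.

Finally, fix $u\in I$. Each multiple $l>l_0$ of $n$ allowed by the horizon gives a reversal, formed by the prices with indices $l$ and $l-1$. Counting these multiples gives both lower bounds. ∎
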